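# Generalization of Infinite Matrix Product States: Word Problems and Sample Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples a periodic Matrix Product State (MPS) of large bond dimension $D$ needs in order to generalize. Guo and Draper showed that its Neural Tangent Kernel (NTK) becomes constant as $D\to\infty$. For orthogonal features this kernel is diagonal, so the limit only memorizes. We show that changing the initialization scale can reduce the sample size from $N$, the number of possible inputs, to about $\sqrt N$, and we prove matching lower bounds. When the initial outputs have size $D^{-\theta}$, the threshold of gradient flow is $N^{1/2+1/(2j)}$ for $1-\frac1j<\theta<1-\frac1{j+2}$ and $j=1,3,5,\dots$, although the NTK stays constant throughout. Below the threshold no target is classified better than by a coin, not even a constant one. Above it, every parity is learned. For gradient descent in the feature learning limit $\theta=1$, the threshold is $N^{1/2}$. The proofs regard the training strings as the relators of a group: the signal reaching a test string has order equal to its van Kampen area. It follows that it is undecidable whether an infinite MPS ever makes a non-zero prediction at a given test string.

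## 1 Introduction

Matrix Product States represent a function of many variables by a product of matrices, one for each variable. They come from many-body physics and are used for supervised and generative learning [24, 12]. Their large bond dimension limits at initialization are Gaussian Processes [11, 27, 26].

Guo and Draper [11] extended this picture to training. They showed that the NTK of a periodic MPS converges to a constant kernel, and they solved the resulting regression dynamics in closed form. For one-hot features, such as those of their Born Machines, the kernel is diagonal. Their dynamics then leave the response at every unseen string at its random initial value. The variance of the initialization is a free parameter of their model, and small initializations often improve generalization. We ask how far their solution survives as the variance decreases, and how much can be gained where it fails.

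In Section 2 we attach a group to the training set and find the area of a random test string in it. In Section 3 we show that this area is the order at which the closed-form solution first receives a systematic correction. In Section 4 we treat the regime where the NTK moves, with a lower bound for all first-order methods and an undecidability theorem. With $N$ possible inputs and initial outputs of size $D^{-\theta}$, the thresholds are as follows, up to factors $N^{o(1)}$.

| $\theta$ | $[0,\frac23)$ | $(\frac23,\frac45)$ | $(\frac45,\frac67)$ | $(\frac67,\frac89)$ | $\cdots$ | $1$ |
|---|---|---|---|---|---|---|
| samples | $N$ | $N^{2/3}$ | $N^{3/5}$ | $N^{4/7}$ | $\cdots$ | $N^{1/2}$ |

The setting of [11] is $\theta=0$. The precise statements are Theorem 3.3 and Corollary 4.3.

### 1.1 Learning Beyond the NTK

The initialization scale decides whether a wide model follows its NTK [14] or learns features [5, 29]. For matrix factorization, kernel behavior persists at vanishing initial outputs [28], and the kernel solution does not recover missing entries [28, 16]. Corrections to the NTK have been organized as higher-order expansions [2, 13] and as sums over diagrams [6], recently also for tensor decompositions [30]. Our expansion is of this type. What is new is that we identify its first surviving term for every data set and test point, which gives sharp thresholds at all orders.

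Lower bounds for kernel methods do not apply to these corrections, as Theorem 3.3(b) shows. The general symmetry-based bounds of [1] assume noisy gradients. The sample size $\sqrt N$ is attained by efficient tensor completion algorithms and is conjectured to be a computational barrier in the noisy case [3, 18]. Our lower bounds concern one architecture, but they are unconditional and use exact gradients. They also hold for targets that other algorithms learn easily.

Several tools are borrowed. Traces of words in Gaussian matrices are governed by the genus expansion [25, 23]. Magee and Puder [17] relate such traces, for Haar matrices, to commutators and squares in free groups. Gowers and Long [9] use van Kampen diagrams to study partial Latin squares, which resemble our training sets of length three. The exponent $1/2$ is Gromov's transition for random groups [10], and our proof of it for the present model follows Ollivier [19, 20]. We know of no earlier link between these group invariants and the predictions of a trained model.

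### 1.2 Preliminaries and Notations

Let $n,d\ge2$, $\Omega=[d]^n$ and $N=d^n$. With one-hot features and equal bond dimensions, the MPS of [11] is
$$\Psi(x;A)=\operatorname{tr}\big(A_1^{x_1}\cdots A_n^{x_n}\big),\qquad A_k^s\in\mathbb R^{D\times D}.$$
The entries are initially independent $\mathcal N(0,\sigma^2/D)$. For a training set $S\subset\Omega$ with labels $y_z$, the gradient flow with the learning rate of [11] is
$$\dot A=-\frac1D\,\nabla_A\,\frac12\sum_{z\in S}\big(\Psi(z;A)-y_z\big)^2 .$$

Introduce a generator $g_{k,s}$ for every $k\in[n]$ and $s\in[d]$. A *word* is a finite sequence of letters $g_{k,s}^{\pm1}$, and we do not cancel adjacent inverses. A word is *freely trivial* if it equals $1$ in the free group. For matrices $X=(X_k^s)$, the matrix $w(X)$ is obtained by substituting $X_k^s$ for $g_{k,s}$ and its **transpose** for $g_{k,s}^{-1}$. This extends linearly to combinations of words. Put
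$$w_x=g_{1,x_1}\cdots g_{n,x_n},\qquad v_{x,k}=g_{k+1,x_{k+1}}\cdots g_{n,x_n}\,g_{1,x_1}\cdots g_{k-1,x_{k-1}} .$$

Write $A=\sigma X$, $\tau=\frac1D\operatorname{tr}$ and $\gamma=1/(\sigma^nD)$. Then $\Psi(x)=\gamma^{-1}\tau(w_x(X))$. After rescaling time by $\sigma^{2n-2}$, the flow is
$$\dot X_k^s=\sum_{z\in S:\,z_k=s}r_z\,v_{z,k}(X)^{T},\qquad r_z=\gamma y_z-\tau(w_z(X)).\tag{1}$$
We write $\Psi_t$ for the response at time $t$, and $K_t(x,z)=\frac1D\langle\nabla\operatorname{tr}w_x,\nabla\operatorname{tr}w_z\rangle(X_t)$ for the NTK divided by $\sigma^{2n-2}$. The choice $\sigma^n=D^{-\theta}$ gives $\gamma=D^{\theta-1}$.

A *target* is a function $y:\Omega\to\{\pm1\}$. It is a *product target* if $y_x=\prod_k\epsilon_{k,x_k}$ for some signs $\epsilon_{k,s}$. These are the targets of bond dimension one. For $d=2$ they are the parities and their negatives.

In the *random model*, $S$ is the set of values of $m$ independent uniform strings, and the test string $x$ is uniform and independent of them. *Density* $\alpha\in(0,1)$ means $m=\lceil N^\alpha\rceil$. The *accuracy* is $\mathbb P(y_x\Psi(x)>0)$, taken over $S$, $x$ and the initialization. In limits $N\to\infty$, both $n$ and $d$ may vary.

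## 2 MPS and the Group of the Training Set

### 2.1 Gradients as Rewriting Rules

The group of the training set is
$$G_S=\langle\, g_{k,s}\mid w_z,\ z\in S\,\rangle .$$
The *area* of a word is the least number of conjugates of the $w_z^{\pm1}$, $z\in S$, whose product equals it in the free group. It is infinite if the word is non-trivial in $G_S$. We write $a(x)$ for the area of $w_x$.

For a word $w$, let $\partial_zw$ be the sum of the words obtained by one of the following replacements, over all positions where one applies:
$$g_{k,z_k}\mapsto v_{z,k}^{-1},\qquad g_{k,z_k}^{-1}\mapsto v_{z,k}\qquad(k\in[n]).$$
By (1) and the product rule,
$$\frac{d}{dt}w(X_t)=\sum_{z\in S}r_z(t)\,(\partial_zw)(X_t),\qquad K_t(x,z)=\tau\big((\partial_zw_x)(X_t)\big).\tag{2}$$
For $z\in S$, each replacement is an application of the relation $w_z=1$. Training therefore rewrites words without changing their value in $G_S$.

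Let $\nu(w)$ be the number of non-crossing pairings of the positions of $w$ in which each letter is paired with its inverse, and extend $\nu$ linearly. For a word, $\nu(w)>0$ exactly when $w$ is freely trivial. For $\mathbf z=(z^1,\dots,z^i)$ put $\partial_{\mathbf z}=\partial_{z^i}\cdots\partial_{z^1}$. When $a=a(x)$ is finite, define a polynomial in $u\in\mathbb R^S$ by
$$Q_x(u)=\frac1{a!\,n^a}\sum_{\mathbf z\in S^a}\nu(\partial_{\mathbf z}w_x)\,u_{z^1}\cdots u_{z^a}.$$

**Proposition 2.1.** *Let $x\in\Omega$ and $a=a(x)$.*

*(a) The area $a$ is odd or infinite, and $a=1$ exactly when $x\in S$.*

*(b) The area $a$ is the least $i$ such that $\partial_{\mathbf z}w_x$ contains a freely trivial word for some $\mathbf z\in S^i$.*

*(c) If $a<\infty$ and $y$ is a product target, then $y_xQ_x(y|_S)\ge1/(a!\,n^a)$.*

The proof is in Appendix A.

### 2.2 Relations with Random Groups

For odd $j\ge1$, put $\alpha_j=\frac12+\frac1{2j}$.

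**Theorem 2.2.** *Fix an odd $j$ and a density $\alpha$. In the random model, each of the following holds with probability tending to one as $N\to\infty$.*

*(a) If $\alpha<\alpha_j$, then $a(x)\ge j+2$.*

*(b) If $\alpha>\alpha_j$, and $n$ is even or $n\ge j$, then $a(x)\le j$.*

*(c) If $\alpha<\frac12$ and $n\ge3$, then $w_x$ is not a square in $G_S$. In particular $a(x)=\infty$.*

*(d) For any $m\ge20\sqrt{N\log N}$ and $n\ge3$, every string has area at most $2nd$.*

**Remark.** Squares matter in (c) because the tensors are real: the trace of a square can have a mean of order one. The proof is in Appendix B.

## 3 Generalization of MPS with a Constant NTK

### 3.1 Responses at a Test String

Our first theorem on the dynamics holds for every training set, at finite bond dimension.

**Theorem 3.1.** *For every integer $J\ge1$ there is a constant $C$ with the following property. Let $M\ge N$, $S\subset\Omega$, $y\in[-1,1]^S$ and $1/D\le\gamma\le M^{-C}$. With probability at least $1-1/M$, the flow (1) converges to an MPS that fits the labels, and for all $x,x'\in\Omega$ and $t\ge0$,*
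$$|\Psi_0(x)|\le M^C\sigma^n,\qquad|K_t(x,x')-n\delta_{xx'}|\le M^C\gamma .$$
*On the same event, if $a=a(x)\le J$, then*
$$\big|\Psi_\infty(x)-\Psi_0(x)-\gamma^{a-1}Q_x(y-\Psi_0|_S)\big|\le M^C\big(\gamma^{a}+D^{-1}\big),\tag{3}$$
*and if $a(x)>J$, then*
$$\sup_t|\Psi_t(x)-\Psi_0(x)|\le M^C\big(\gamma^{J}+D^{-1}\big).\tag{4}$$

**Remark.** The constancy of the NTK found in [11] thus extends to every $\theta<1$, with no assumption on the training direction. At a test string, the random initial value has size $D^{-\theta}$ and the signal in (3) has size $D^{-(a-1)(1-\theta)}$. The signal is the larger exactly when $\theta>1-1/a$. The proof is in Appendix C.

**Example 3.2.** Unseen strings have area at least three. For $\theta<2/3$, the prediction $\Psi_\infty(x)\approx\Psi_0(x)$ of the limiting kernel therefore has vanishing relative error, on every fixed data set.

This range cannot be enlarged. Take $n=d=2$, $S=\{11,12,21\}$, $x=22$ and all labels equal to $1$. Then $w_{22}=w_{21}w_{11}^{-1}w_{12}$, so $a(x)=3$, and one finds $Q_x(u)=u_{11}u_{12}u_{21}/6$. For $2/3\le\theta<1$, Theorem 3.1 with $M=\log D$ gives
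$$\Psi_\infty(22)=\Psi_0(22)+\big(\tfrac16+o(1)\big)D^{2\theta-2}$$
in probability. The correction is comparable to $\Psi_0(22)$ at $\theta=2/3$ and dominates it beyond.

### 3.2 Sample Thresholds

**Theorem 3.3.** *Fix an odd $j$, a density $\alpha$ and $\theta\in[0,1)$. Train by gradient flow with $\sigma^n=D^{-\theta}$. There is $C=C(j,\theta)$ such that the following hold as $N\to\infty$ with $D\ge N^C$.*

*(a) If $\theta<1-\frac1{j+2}$ and $\alpha<\alpha_j$, then for every target*
$$\sup_t\big|\Psi_t(x)/\Psi_0(x)-1\big|\to0\quad\text{in probability}.$$
*The accuracy tends to $1/2$, whenever training is stopped.*

*(b) If $\theta>1-\frac1j$ and $\alpha>\alpha_j$, and $n$ is even or $n\ge j$, then for every product target the accuracy of $\Psi_\infty$ tends to $1$.*

**Remark.** In (b) the NTK converges to a diagonal matrix uniformly in time, and only a vanishing fraction of the strings is observed. The MPS still classifies almost all strings correctly. Its test responses tend to zero, so the statement concerns their signs. The proof is in Appendix C.

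## 4 Generalization of MPS with Feature Learning

### 4.1 First-Order Methods

When the NTK moves by a constant amount, the expansion behind Theorem 3.1 no longer applies. The obstruction given by the group remains.

Call $A^{(0)},\dots,A^{(T)}$ a *first-order sequence* if $A^{(0)}$ is the Gaussian initialization, with any $\sigma=\sigma(D)$, and
$$(A^{(t+1)})_k^s\in\operatorname{span}\big\{(A^{(u)})_k^s,\ \nabla_{A_k^s}\Psi(z;A^{(u)}):\ u\le t,\ z\in S\big\}$$
for all $t,k,s$. The coefficients are unrestricted. This covers any loss of the training responses, any learning rates, mini-batches, momentum, weight decay and Gauss–Newton steps. Put $|B|_2=\tau(BB^T)^{1/2}$.

**Theorem 4.1.** *Fix $S$, $T$, $\delta>0$ and a string $x$ with $a(x)=\infty$. There is a constant $C$ such that for all large $D$, with probability at least $1-\delta$, every first-order sequence satisfies*
$$|\Psi(x;A^{(T)})|\le C\prod_{k=1}^n\big|(A^{(T)})_k^{x_k}\big|_2 .$$

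**Remark.** The right side is the size of the response of an untrained MPS with the same norms. At a string of area at most $T$, the response can be larger by a factor of order $D$, by Theorem 4.2(b) below. The proofs for this section are in Appendix D.

### 4.2 Gradient Descent in the Mean-Field Limit

Let $\theta=1$, so that $\Psi(x)=\tau(w_x(X))$. Let $\ell(\psi,y)$ be a loss with a continuous derivative $\ell'$ in $\psi$, and let $\eta>0$. Gradient descent is the iteration
$$X_k^s\leftarrow X_k^s-\eta\sum_{z\in S:\,z_k=s}\ell'(\Psi(z),y_z)\,v_{z,k}(X)^T.\tag{5}$$
For the square loss this is the Euler scheme of (1). Let $\Psi^{(T)}$ be the response after $T$ steps.

**Theorem 4.2.** *Let $n\ge3$, and fix $S$, $y$, $\ell$, $\eta$ and $T$. As $D\to\infty$, $\Psi^{(T)}(x)$ converges in probability to a constant $f_T(x)$.*

*(a) If $a(x)=\infty$, then $f_T(x)=0$. If $w_x$ is not a square in $G_S$, then $D\Psi^{(T)}(x)$ converges in distribution to a centered Normal variable of positive variance.*

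*(b) If $\ell(\psi,y)=\log(1+e^{-y\psi})$, $y$ is a product target and $T\ge a(x)$, then $y_xf_T(x)>0$.*

Combining this with Theorem 2.2(c) and (d) gives the last column of the table.

**Corollary 4.3.** *Let $n\ge3$. In the random model, let first $D\to\infty$ and then $N\to\infty$, where $\eta$ and $T$ may depend on $N$ but not on $D$. At density $\alpha<1/2$, the accuracy of (5) tends to $1/2$ for every target and loss. For $m\ge20\sqrt{N\log N}$ and $T\ge2nd$, the accuracy with the logistic loss tends to $1$ for every product target.*

For comparison, Gaussian elimination learns a parity of $n$ bits from $O(n)$ samples. The infinite MPS needs $2^{n/2-o(n)}$ samples even for the constant function.

### 4.3 Undecidability

**Theorem 4.4.** *Run (5) with the logistic loss, $\eta=1$ and all labels equal to $1$. No algorithm decides, given $S$ and $x$, whether $f_T(x)\ne0$ for some $T$. When such a $T$ exists, the least one is not bounded by any computable function of $n$ and $d$. Both statements hold under the restriction $n=3$, and also under the restriction $d=2$.*

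**Remark.** The closed-form solution of [11] says explicitly which responses move during training. No computable description of this kind exists in the feature learning limit.

## 5 Conclusion

A wide periodic MPS passes information from the training set to a test string through the relations of $G_S$, and each relation used costs one factor of $\gamma$. For general data sets, the kernel prediction at unseen strings is accurate in relative terms exactly for $\theta<2/3$. Beyond that point the sample exponent decreases in steps to $1/2$, where the non-triviality of random groups stops it.

The results assume periodic boundary conditions and one-hot features. Section 4 keeps the number of steps independent of $D$, so it does not cover long training from initializations with $\theta>1$. It also does not cover entrywise methods such as Adam. Whether either of these can break the $\sqrt N$ barrier remains open.

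## References

[1] E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.

[2] Y. Bai and J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR, 2020.

[3] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[4] M. R. Bridson. The geometry of the word problem. In *Invitations to Geometry and Topology*, Oxford University Press, 2002.

[5] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[6] E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. ICLR, 2020.

[7] M. Fliess. Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bull. Soc. Math. France* 109, 1981.

[8] S. M. Gersten. Reducible diagrams and equations over groups. In *Essays in Group Theory*, Springer, 1987.

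[9] W. T. Gowers and J. Long. Partial associativity and rough approximate groups. *Geom. Funct. Anal.* 30, 2020.

[10] M. Gromov. *Asymptotic Invariants of Infinite Groups*. Cambridge University Press, 1993.

[11] E. Guo and D. Draper. Neural tangent kernel of matrix product states: convergence and applications. arXiv:2111.14046, 2021.

[12] Z.-Y. Han, J. Wang, H. Fan, L. Wang and P. Zhang. Unsupervised generative modeling using matrix product states. *Phys. Rev. X* 8, 2018.

[13] J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.

[14] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[15] R. C. Lyndon and P. E. Schupp. *Combinatorial Group Theory*. Springer, 1977.

[16] K. Lyu, J. Jin, Z. Li, S. S. Du, J. D. Lee and W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. arXiv:2311.18817, 2023.

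[17] M. Magee and D. Puder. Matrix group integrals, surfaces, and mapping class groups, I and II. *Invent. Math.*, 2019, and *Math. Ann.*, 2024.

[18] A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.* 71, 2018.

[19] Y. Ollivier. Sharp phase transition theorems for hyperbolicity of random groups. *Geom. Funct. Anal.* 14, 2004.

[20] Y. Ollivier. *A January 2005 Invitation to Random Groups*. Ensaios Matemáticos 10, 2005.

[21] Y. Ollivier. Some small cancellation properties of random groups. arXiv:math/0409226, 2004.

[22] J. J. Rotman. *An Introduction to the Theory of Groups*, 4th ed. Springer, 1995.

[23] C. E. I. Redelmeier. Real second-order freeness and the asymptotic real second-order freeness of several real matrix models. *Int. Math. Res. Not.*, 2014.

[24] E. M. Stoudenmire and D. J. Schwab. Supervised learning with tensor networks. NeurIPS, 2016.

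[25] D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.* 104, 1991.

[26] S.-T. Wang, Z. Liu and L.-W. Yu. Gaussian universality and its breakdown in tensor-network machine learning. arXiv:2610.06080, 2026.

[27] F. Wesel and K. Batselier. Tensor network-constrained kernel machines as Gaussian processes. arXiv:2403.19500, 2024.

[28] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[29] G. Yang and E. J. Hu. Feature learning in infinite-width neural networks. ICML, 2021.

[30] D. Yarotsky, E. Golikov and Y. Gusev. Gradient flow through diagram expansions: learning regimes and explicit solutions. arXiv:2602.04548, 2026.

## A. Words, Diagrams and Traces

A *van Kampen diagram* for a word $w$ is a finite connected plane graph whose edges are oriented and labelled by generators. Each bounded face reads a relator, up to rotation and inversion, and the outer boundary reads $w$. Van Kampen's lemma states that the area of $w$ is the least number of bounded faces in such a diagram [4, 15].

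**Proof of Proposition 2.1.** (a) The homomorphism to $\mathbb Z$ that sends each $g_{1,s}$ to $1$ and the other generators to $0$ sends every $w_z$ to $1$. So a finite area is odd. If $w_x$ is conjugate to $w_z^{\pm1}$, then abelianizing gives $x=z$.

(b) In the free group, a replacement in $\partial_z$ multiplies a word by a conjugate of $w_z^{\pm1}$. Hence, if $\partial_{\mathbf z}w_x$ contains a freely trivial word, then
$$w_x\text{ is a product of conjugates of }w_{z^1}^{\pm1},\dots,w_{z^i}^{\pm1},\tag{6}$$
and so $i\ge a$.

Conversely, let $w$ have finite area $b\ge1$, and take a diagram for $w$ with $b$ bounded faces. The dual graph is connected, so some bounded face, reading $w_z$ say, shares an edge with the outer face. Deleting this edge gives a diagram with $b-1$ bounded faces. Its boundary word is $w$ with one letter replaced by the rest of that face, which is a word of $\partial_zw$. Starting from $w_x$, at most $a$ such steps reach a freely trivial word.

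(c) The homomorphism $g_{k,s}\mapsto\epsilon_{k,s}$ sends $w_z$ to $y_z$. By (6), $\nu(\partial_{\mathbf z}w_x)>0$ implies $y_{z^1}\cdots y_{z^a}=y_x$. The numbers $\nu(\partial_{\mathbf z}w_x)$ are non-negative integers, and by (b) one of them is positive. ∎

In the next three lemmas, the entries of $X$ are independent $\mathcal N(0,1/D)$. The lemmas are standard in substance [25, 23], and we prove them in the forms we need.

**Lemma A.1.** *There is an absolute constant $C$ such that every word $w$ of length $L\le D$ satisfies $\mathbb E\big(\operatorname{tr}w(X)-D\nu(w)\big)^2\le C^L$.*

*Proof.* We use the Gaussian bound $\mathbb P(\|X_k^s\|>2+u)\le e^{-Du^2/2}$. It gives an absolute $R\ge2$ with $\mathbb E\|X_k^s\|^p\le R^p$ for $p\le2D$. The gradient of $\operatorname{tr}w$ is a sum of $L$ products of $L-1$ matrices. The Poincaré and Hölder inequalities therefore give $\operatorname{Var}\operatorname{tr}w\le L^2R^{2L}$. Also $|\mathbb E\tau(w)|\le R^L$ and $\nu(w)\le2^L$.

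Write $w=bu$ with $b$ a letter. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}w=\frac1D\sum_{u=u_1b^{-1}u_2}\mathbb E[\operatorname{tr}u_1\operatorname{tr}u_2]+\sum_{u=u_1bu_2}\mathbb E\,\tau(u_1^{-1}u_2).$$
On the other hand, $\nu(w)=\sum_{u=u_1b^{-1}u_2}\nu(u_1)\nu(u_2)$. Let $e_L$ be the maximum of $R^{-L}|\mathbb E\operatorname{tr}w-D\nu(w)|$ over words of length $L$. Subtracting the two recursions, and bounding the covariances by the variance estimate, gives
$$e_0=0,\qquad e_L\le2\sum_{i\le L-2}e_i+2L^3 .$$
So $e_L$ grows at most exponentially. Together with the variance estimate, this proves the lemma. ∎

**Lemma A.2.** *Let $p$ be a fixed linear combination of words, none of which is a square in the free group. As $D\to\infty$, $\operatorname{tr}p(X)$ converges, in distribution and in all moments, to a centered and possibly degenerate Normal variable.*

*Proof.* By Wick's formula, the joint cumulant of $\operatorname{tr}u_1,\dots,\operatorname{tr}u_q$ is $\sum D^{\chi-q}$. The sum runs over the pairings of sides with equal generators that glue the polygons $u_1,\dots,u_q$, respecting arrows, into a connected closed surface. Here $\chi\le2$ is the Euler characteristic. Thus covariances converge, and cumulants of order at least three tend to zero.

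For $q=1$, only $\chi\in\{1,2\}$ can contribute in the limit. If $\chi=2$, the graph on the surface is a tree, so $u_1=1$ in the free group. If $\chi=1$, the surface is the projective plane and the graph has fundamental group $\mathbb Z$. The boundary of the face is then the square of a generator of this group. In both cases $u_1$ is a square, which is excluded. So the mean tends to zero. ∎

**Lemma A.3.** *Let $p=\sum_uc_uu$ be a fixed non-zero combination of distinct non-empty words.*

*(a) $\lim_D\mathbb E|p(X)|_2^2>0$.*

*(b) If the words have length at least three, and no two agree up to rotation and inversion, then $\liminf_D\operatorname{Var}\operatorname{tr}p(X)>0$.*

*Proof.* Let $u$ be a longest word with $c_u\ne0$, and let $L$ be its length. A product of $L$ distinct entries of $X$ is orthogonal to every other monomial of degree at most $L$.

(a) The limit exists by Lemma A.1. Consider the monomials of $u(X)_{i_0i_L}$ whose indices $i_0,\dots,i_L$ are distinct. Each determines a labelled path from $i_0$ to $i_L$, and hence determines $u$. Its coefficient in $p(X)_{i_0i_L}$ is therefore $c_u$. It follows that
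$$\mathbb E|p(X)|_2^2\ge c_u^2\,D^{-L-1}D(D-1)\cdots(D-L)\to c_u^2 .$$

(b) Let $h$ be the part of $\operatorname{tr}u(X)$ with $L$ distinct indices. Each of its monomials determines a labelled cycle, and hence determines $u$ up to rotation and inversion. So $\mathbb Eh=0$ and $\mathbb E[h\operatorname{tr}p]=c_u\mathbb Eh^2$. By Cauchy–Schwarz, $\operatorname{Var}\operatorname{tr}p\ge c_u^2\,\mathbb Eh^2\ge c_u^2(1-o(1))$. ∎

## B. Areas of Random Strings

Here we prove Theorem 2.2. Let $z^1,\dots,z^m$ be the samples and put $z^0=x$. We use $n\le\log_2N$ throughout.

**Proof of (a).** Suppose $a=a(x)\le j$. Regard a minimal diagram for $w_x$ as a graph on the sphere with $a+1$ faces. Give the outer face the index $0$, and each other face the index of a sample that it reads.

All face words are cyclically reduced, so no vertex has degree one. Euler's formula gives $\sum_v(\deg v-2)=2(a-1)$. Hence at most $2(a-1)$ vertices have degree three or more.

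For an edge labelled $g_{k,s}$, assign the bond $k$ to its head and the bond $k-1$, modulo $n$, to its tail. The two half-edges at any corner of a face have the same bond. So each vertex has a well-defined bond. Cut the ring of sites at bond $n$ and at the bonds of all vertices of degree at least three. This partitions $[n]$ into at most $2j$ intervals.

Let $I$ be one of these intervals. On each face, the path that reads the sites of $I$ has interior vertices of degree two. Its other side therefore lies on a single face. This is a different face, because a face word uses each site once. So the faces are matched in pairs whose strings agree on $I$.

Let $U\subset[m]$ be the set of indices carried by an odd number of faces. Its size $i$ is odd and at most $j$. Discarding pairs of faces with equal indices preserves parities. Hence, for every interval $I$, the $i+1$ strings indexed by $U\cup\{0\}$ can still be matched in pairs that agree on $I$.

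For a fixed set $U$ these strings are independent. The event for $I$ then has probability at most $i!!\,d^{-|I|(i+1)/2}$, and disjoint intervals are independent. Summing over $U$ and over partitions,
$$\mathbb P(a(x)\le j)\le n^{2j}(j!!)^{2j}\sum_{i\le j,\ i\text{ odd}}m^iN^{-(i+1)/2}.$$
The $i$th summand is $O(N^{i(\alpha-\alpha_i)})$, and $\alpha<\alpha_j\le\alpha_i$. So the probability tends to zero. Since finite areas are odd, (a) follows. ∎

For (b) and (d) we keep only a Poisson number of samples, with mean $m/2$. This number is at most $m$ with probability tending to one, and discarding samples cannot decrease areas. Each string is then present independently with probability $p=1-e^{-m/(2N)}$. For $m\le N$ we have $m/(4N)\le p\le m/N$.

**Proof of (b).** Split each string into its first $\lfloor n/2\rfloor$ letters and the rest. The training strings become the edges of a random bipartite graph, with sides of sizes $N_1=d^{\lfloor n/2\rfloor}$ and $N/N_1\ge N_1$.

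Suppose the two halves of $x$ are joined by a path $P_0,R_0,P_1,R_1,\dots,P_h,R_h$ of length $j=2h+1$. Identifying halves with their words,
$$w_x=P_0R_h=(P_0R_0)(P_1R_0)^{-1}(P_1R_1)\cdots(P_hR_{h-1})^{-1}(P_hR_h),$$
so $a(x)\le j$.

The number $Y$ of such paths has mean $(1-o(1))N^hp^j\asymp N^{j(\alpha-\alpha_j)}\to\infty$. Two distinct paths that share $e\ge1$ edges share at least $e$ interior vertices. Therefore
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac1{\mathbb EY}+C_j\sum_{e=1}^{j-1}(pN_1)^{-e}.$$
The assumption on $n$ gives $N_1\ge N^{1/2-1/(2j)}$, so $pN_1\ge\frac14N^{\alpha-\alpha_j}\to\infty$. Chebyshev's inequality completes the proof. ∎

**Proof of (d).** We may take $m=\lceil20\sqrt{N\log N}\rceil$. Since $d\le N^{1/3}$, we have $pd\le1$ for large $N$.

For a site $k$, join two letters $s,s'$ if two training strings differ only at site $k$, where they have these letters. Fix a set of $u\le d/2$ letters. Each of the $N/d$ assignments to the other sites independently produces an edge leaving this set, with probability at least $(pu/2)(pd/4)$. So no edge leaves the set with probability at most $e^{-p^2uN/8}\le N^{-3u}$. Since $n\sum_{u\ge1}d^uN^{-3u}\to0$, all $n$ graphs are connected with probability tending to one.

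If $s,s'$ are joined, then $g_{k,s}g_{k,s'}^{-1}$ is conjugate to $w_zw_{z'}^{-1}$ for some $z,z'\in S$. Changing $s$ to $s'$ at site $k$ of any string thus changes its area by at most two. Starting from a training string, every string has area at most $1+2n(d-1)$. ∎

A diagram is *reduced* if no two faces are mirror images across a common edge. A *spherical diagram* is a diagram on the sphere in which every face reads a relator. For (c) we use two published results.

* **Local-to-global principle** ([20, Theorem 60], see also [21]). For each $c>0$ there is $f_0$, depending only on $c$, with the following property. Take a finite presentation whose relators all have length $n$. Suppose that every reduced van Kampen diagram with $f\le f_0$ bounded faces has boundary length at least $cnf$. Then every reduced van Kampen diagram with $f$ bounded faces has boundary length at least $cnf/2$.
* **Asphericity** [8]. If a presentation has no reduced spherical diagram, then its presentation 2-complex is aspherical.

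**Proof of (c).** Since $m^2/N\to0$, the strings $z^0,\dots,z^m$ are distinct with probability tending to one. Consider the presentation with all $m+1$ relators, including $w_x$. Fix $\beta\in(\alpha,\frac12)$ and put $c=1-2\beta$. Take $f_0$ as above, enlarged so that $f_0\ge1+2/c$.

*Step 1.* We show that, with probability tending to one, every reduced diagram on a closed disc or a sphere with $f\le f_0$ faces has at most $\beta nf$ interior edges. This is the counting argument of [19].

The *type* of a diagram consists of its cell structure, a starting corner and a direction for each face, and the partition of the faces into classes that read the same relator. Suppressing vertices of degree two leaves $O(f_0)$ arcs, each of length at most $n$. So there are at most $n^{C}$ types, with $C=C(f_0)$.

The two sides of an interior edge have the same site, so they lie on different faces. These faces are in different classes, since otherwise they would be mirror images. Order the classes by size, $\mu_1\ge\dots\ge\mu_q$, and charge each interior edge to its face in the later class. Let $\kappa_i$ be the largest charge of a face in class $i$, and put $\Sigma_i=\kappa_1+\dots+\kappa_i$.

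Given the strings of the earlier classes, the string of class $i$ has at least $\kappa_i$ prescribed letters. Hence, for every $i$, the type is realized with probability at most $(m+1)^id^{-\Sigma_i}$. If $\Sigma_i>\beta ni$ for some $i$, this is $O(N^{\alpha-\beta})$. A union bound excludes all such types. For any other type, with $\mu_{q+1}=0$, the number of interior edges is at most
$$\sum_i\mu_i\kappa_i=\sum_i(\mu_i-\mu_{i+1})\Sigma_i\le\beta n\sum_i(\mu_i-\mu_{i+1})\,i=\beta nf .$$

*Step 2.* By Step 1, a reduced disc with $f\le f_0$ faces has boundary length at least $nf-2\beta nf=cnf$. A van Kampen diagram consists of discs joined at points or by trees, so the same bound holds for it. The local-to-global principle therefore applies.

Suppose there is a reduced spherical diagram with $f$ faces. Removing one face leaves a reduced van Kampen diagram with boundary length $n$. So $n\ge cn(f-1)/2$, and $f\le f_0$. But the spherical diagram has $nf/2>\beta nf$ interior edges, contrary to Step 1. Hence the presentation complex $Y'$ is aspherical. Being a finite aspherical complex, it has a torsion-free fundamental group.

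*Step 3.* Let $Y\subset Y'$ be the presentation complex of $G_S$, obtained by removing the cell of $w_x$. If $w_x$ is a square in $G_S$, then the loop $w_x$ bounds a singular Möbius band in $Y$. Adding the cell of $w_x$ gives a map $\mathbb{RP}^2\to Y'$ that covers this cell exactly once. As $Y'$ is two-dimensional, the map is non-zero on $H_2(\,\cdot\,;\mathbb Z/2)$.

However, the map is trivial on $\pi_1$, because $\pi_1(Y')$ is torsion-free. Since $Y'$ is aspherical, the map is null-homotopic. This is a contradiction. ∎

## C. Asymptotics of the Gradient Flow

**Proof of Theorem 3.1.** Write $u\lesssim v$ if $|u|\le M^{C'}v$ for some $C'$ depending only on $J$. The constant $C$ is chosen last, larger than all these exponents. Note that $2^n$, $nd$ and $|S|$ are at most $M$, that $D\ge M^C$, and that $\sigma^n\le1$.

*The good event.* For $i\le J+1$, $x\in\Omega$ and $\mathbf z\in\Omega^i$, the sum $\partial_{\mathbf z}w_x$ has at most $((J+2)n)^{J+1}$ terms, each of length at most $(J+2)n$. The total number of these words is $\lesssim1$. By Lemma A.1, Chebyshev's inequality and the Gaussian norm bound, with probability at least $1-1/M$,
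$$\max_{k,s}\|X_k^s(0)\|\le3,\qquad\tau(w(X_0))-\nu(w)\lesssim D^{-1}\ \text{ for all these words }w.\tag{7}$$
The rest of the proof is deterministic.

Since $\nu(w_x)=0$, we have $\Psi_0(x)\lesssim\sigma^n$ and $r(0)=\gamma(y-\Psi_0|_S)\lesssim\gamma$. For $z\ne x$, (6) shows that $\nu(\partial_zw_x)=0$. For $z=x$, write $w_x=P\,g_{k,x_k}R$. The $k$th word of $\partial_xw_x$ is $PP^{-1}R^{-1}R$, which has $\nu=1$. Thus $K_0(x,z)-n\delta_{xz}\lesssim D^{-1}\le\gamma$.

*Convergence.* By (2), $\dot r=-K_t|_{S\times S}\,r$. Consider the maximal time interval on which all $\|X_k^s(t)\|\le4$ and $K_t|_{S\times S}\succeq I$. On this interval $|r(t)|\le e^{-t}|r(0)|$. By (1), and since $4^n\le M^2$,
$$r(t)\lesssim\gamma e^{-t},\qquad\|\dot X_k^s(t)\|\lesssim\gamma e^{-t},\qquad K_t(x,z)-n\delta_{xz}\lesssim\gamma .$$
For $C$ large, these bounds give $\|X_k^s(t)\|\le3.5$ and $K_t|_{S\times S}\succeq1.5\,I$. So the interval is $[0,\infty)$. The flow converges and $r(t)\to0$. Duhamel's formula gives
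$$r(t)-e^{-nt}r(0)=\int_0^te^{-n(t-u)}\big(nI-K_u|_{S\times S}\big)r(u)\,du\lesssim\gamma^2e^{-t}.\tag{8}$$

*Expansion.* Integrating (2) repeatedly gives the Chen–Fliess expansion [7]
$$\gamma\big(\Psi_t(x)-\Psi_0(x)\big)=\sum_{i=1}^J\sum_{\mathbf z\in S^i}I_{\mathbf z}(t)\,\tau\big((\partial_{\mathbf z}w_x)(X_0)\big)+E(t),$$
where
$$I_{\mathbf z}(t)=\int_{t>t_1>\dots>t_i>0}r_{z^1}(t_1)\cdots r_{z^i}(t_i)\,dt_1\cdots dt_i\lesssim\gamma^i .$$
The remainder $E(t)$ is the corresponding sum for $i=J+1$, with the trace inside the integral and evaluated at $X_{t_{J+1}}$. Every word involved has normalized trace at most $4^{(J+2)n}\lesssim1$ in absolute value. So the term of order $i$ is $\lesssim\gamma^i$, and $E(t)\lesssim\gamma^{J+1}$.

For $i<a(x)$, Proposition 2.1(b) and (7) improve the bound on the term of order $i$ to $\gamma^i/D$. If $a(x)>J$, this applies to all terms, and dividing by $\gamma$ gives (4).

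If $a=a(x)\le J$, then (8) gives, for $\mathbf z\in S^a$,
$$I_{\mathbf z}(\infty)-\frac{r_{z^1}(0)\cdots r_{z^a}(0)}{a!\,n^a}\lesssim\gamma^{a+1}.$$
By (7), the term of order $a$ at $t=\infty$ is therefore $\gamma^aQ_x(y-\Psi_0|_S)$, up to an error $\lesssim\gamma^{a+1}$. The lower terms are $\lesssim\gamma/D$. The higher terms and the remainder are $\lesssim\gamma^{a+1}$. Dividing by $\gamma$ gives (3). ∎

**Proof of Theorem 3.3.** We apply Theorem 3.1 with $M=N$, conditionally on the data, and call its constant $C_1$. Its hypothesis on $\gamma=D^{\theta-1}$ holds when $C$ is large.

(a) By Theorem 2.2(a), we may assume $a(x)\ge j+2$. Take $J=j+1$ in (4). Since $\sigma^{-n}=\gamma D$,
$$\sigma^{-n}\sup_t|\Psi_t(x)-\Psi_0(x)|\le N^{C_1}\big(D^{1-(j+2)(1-\theta)}+D^{\theta-1}\big).$$
Both exponents of $D$ are negative, so the right side tends to zero for $C$ large.

Given the data, $x$ and the initial tensors at sites $2,\dots,n$, the variable $\sigma^{-n}\Psi_0(x)$ is centered Normal. Its variance is $|v_{x,1}(X_0)|_2^2$, which tends to $1$ in probability by Lemma A.1. This proves the convergence of the ratio. The sign of $\Psi_0(x)$ is a fair coin independent of $x$, so the accuracy tends to $1/2$.

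(b) By Theorem 2.2(b), we may assume $a=a(x)\le j$. Take $J=j$. The coefficients of $Q_x$ have sum $\lesssim1$, so $Q_x(y-\Psi_0|_S)-Q_x(y)\lesssim\sigma^n$. Also $D^{-1}\le\sigma^n$. By (3) and Proposition 2.1(c), for some $C_2=C_2(j)$,
$$\gamma^{1-a}y_x\Psi_\infty(x)\ge\frac1{a!\,n^a}-N^{C_2}\big(\gamma+\sigma^n\gamma^{1-a}\big)\ge\frac1{j!\,n^j}-N^{C_2}\big(D^{\theta-1}+D^{j(1-\theta)-1}\big).$$
Both exponents of $D$ are again negative. So the right side is positive for $C$ large. ∎

## D. Feature Learning and the Word Problem

In this appendix $X$ denotes the initial matrices.

**Proof of Theorem 4.1.** We claim that there are finite sets of words $\mathcal W_{k,s}^{t}$, depending only on $S$ and $t$, with two properties. Every word in $\mathcal W^t_{k,s}$ equals $g_{k,s}$ in $G_S$. For every first-order sequence, $(A^{(t)})_k^s$ lies in the span of $\{u(X):u\in\mathcal W^t_{k,s}\}$.

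For $t=0$, take $\{g_{k,s}\}$. The gradient $\nabla_{A_k^s}\Psi(z;A)$ is $v_{z,k}(A)^T$ if $z_k=s$, and zero otherwise. By induction it is a combination of words, from a fixed finite set, that equal $v_{z,k}^{-1}$ in $G_S$. Since $z\in S$, we have $v_{z,k}^{-1}=g_{k,s}$ in $G_S$. This proves the claim.

Write $(A^{(T)})_k^{x_k}=p_k(X)$, and let $\|p_k\|_1$ be the sum of the absolute values of the coefficients. Then
$$|\Psi(x;A^{(T)})|\le\max_w|\operatorname{tr}w(X)|\,\prod_k\|p_k\|_1,$$
where $w$ runs over a fixed finite set of words equal to $w_x$ in $G_S$. None of them is freely trivial. By Lemma A.1, the maximum is bounded in probability.

By Lemma A.1, the Gram matrix $\tau(u(X)u'(X)^T)$, indexed by $u,u'\in\mathcal W^T_{k,x_k}$, converges in $L^2$ to a deterministic matrix. This limit is positive definite by Lemma A.3(a). So, with probability tending to one, $\|p\|_1\le C'|p(X)|_2$ holds simultaneously for all combinations $p$ of these words. The theorem follows. ∎

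**Proof of Theorem 4.2.** Put $\eta_{t,z}=-\eta\,\ell'(\Psi^{(t)}(z),y_z)$. Let $\phi_t$ be the substitution that sends each letter $b$ to $b+\sum_{z\in S}\eta_{t,z}\partial_zb$. Then
$$\Psi^{(T)}(x)=\tau(p_D(X)),\qquad p_D=\phi_0\cdots\phi_{T-1}w_x .$$
The coefficients of $p_D$ are fixed polynomials in the $\eta_{t,z}$ with $t<T$. By Lemma A.1 and induction on $t$, each $\eta_{t,z}$ converges in probability to a constant. So $p_D$ converges coefficientwise to a deterministic $p$, and $\Psi^{(T)}(x)\to f_T(x):=\nu(p)$.

(a) All words of $p_D$ and $p$ equal $w_x$ in $G_S$. If $a(x)=\infty$, none is freely trivial. Then $\nu(p)=0$, the traces of these words are bounded in probability, and $D\Psi^{(T)}(x)-\operatorname{tr}p(X)\to0$ in probability.

If $w_x$ is not a square in $G_S$, then no word of $p$ is a square in the free group. Lemma A.2 gives a centered Normal limit. Since $n\ge3$, every replacement lengthens a word, so $p$ is $w_x$ plus longer words. Merge the words that agree up to rotation and inversion, which does not change the trace. The term $w_x$ survives, so the limiting variance is positive by Lemma A.3(b).

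(b) Replacing $X_k^s$ by $\epsilon_{k,s}X_k^s$ preserves the initial distribution and multiplies each $\Psi(z)$ by $y_z$. The logistic loss depends only on $y_z\Psi(z)$, so we may assume $y\equiv1$. The limits of the $\eta_{t,z}$ are then positive.

In the limit, for every word $w$, the combination $\phi_tw$ has non-negative coefficients. It contains $w$, and every word of every $\partial_zw$ with $z\in S$, with positive coefficient. If $T\ge a(x)$, Proposition 2.1(b) shows that $p$ contains a freely trivial word with positive coefficient. Hence $\nu(p)>0$. ∎

**Proof of Theorem 4.4.** By Theorem 4.2, $f_T(x)\ne0$ for some $T$ exactly when $w_x=1$ in $G_S$. By the Novikov–Boone theorem [22, Chapter 12], some finitely presented group $\Gamma$ has an undecidable word problem. We reduce that problem to ours.

Given a word in $\Gamma$, add generators for the identity, for all prefixes of this word and of the relators, and for all inverses. This effectively produces a presentation of $\Gamma$ with the following form. The generating set $B$ is finite, contains an element $e$, and has an involution $b\mapsto\bar b$ with $\bar e=e$. The relators are $e$, all $b\bar b$, and $b_1b_2b_3$ for the triples in some $\mathcal R\subset B^3$. The given word equals a generator $b_0$.

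Take $n=3$, the alphabet $B$, and
$$S=\mathcal R\cup\{(b,\bar b,e),\,(b,e,\bar b),\,(e,b,\bar b):b\in B\},\qquad x=(b_0,e,e).$$
The assignment $g_{k,b}\mapsto b$ defines a homomorphism $G_S\to\Gamma$ that sends $w_x$ to $b_0$.

For the other direction, define in $G_S$
$$\lambda_b=g_{1,b}\,g_{1,e}^{-1},\qquad\mu_b=g_{1,e}\,g_{2,b}\,g_{2,e}^{-1}\,g_{1,e}^{-1},\qquad\rho_b=g_{1,e}\,g_{2,e}\,g_{3,b}.$$
Then $w_{(b_1,b_2,b_3)}=\lambda_{b_1}\mu_{b_2}\rho_{b_3}$. We have $\lambda_e=\mu_e=1$, and $\rho_e=1$ because $(e,e,e)\in S$. The added triples give $\lambda_b\mu_{\bar b}=\lambda_b\rho_{\bar b}=\mu_b\rho_{\bar b}=1$ for all $b$. Hence $\lambda_b=\mu_b=\rho_b$ and $\lambda_b\lambda_{\bar b}=1$. So $b\mapsto\lambda_b$ defines a homomorphism $\Gamma\to G_S$ that sends $b_0$ to $w_x$. Thus $w_x=1$ in $G_S$ exactly when $b_0=1$ in $\Gamma$.

For $d=2$, replace each of the three sites by a block of $|B|$ binary sites, and each letter by its indicator vector. Map $g_{k,b}$ to the word of that indicator vector in block $k$. In the reverse direction, map every generator of a bit $0$ to the identity, and the generator of the bit $1$ at position $b$ of block $k$ to $g_{k,b}$. Both maps send relators to relators and the test word to the test word. So the two instances are equivalent.

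Finally, for a given $T$ one can decide whether $f_T(x)\neq0$. Indeed, by positivity, the set of words of $p$ does not depend on the values of the $\eta_{t,z}$, and it suffices to test whether one of them is freely trivial. A computable bound on the least such $T$ would therefore solve the word problem of $\Gamma$. ∎
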